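\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib,fullpage}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tpi}{\tilde{\pi}}
\newcommand{\um}{\underline{m}}

\begin{document}

\title{\bf Safe Policy Learning without Confidence Bands:\\ A Sharp Reduction to Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When data are generated by a deterministic rule, the value of another rule must be bounded by extrapolation within a model class. Ben-Michael, Greiner, Imai and Jiang maximize the worst-case improvement over a uniform confidence band. They prove approximate safety and bound the optimality gap by a width plus a Rademacher term. We show that no confidence set is needed. Take any convex model class and any regression estimate with unknown root mean squared error $\eps$. We construct a policy that, with high probability, is no worse than the status quo. Up to the sampling error of the policy class, it attains the maximin value over a ball of radius $\eps+\tilde O(n^{-1/2})$ around the \emph{true} regression function. The size of the model class does not enter the radius, and the coefficient one on $\eps$ is optimal. If randomization is allowed, the Rademacher term also disappears. For a Lipschitz class in $d\ge2$ dimensions, we give an instance where every valid band loses $n^{-1/(d+2)}$ in certified value while our policy loses $n^{-\min\{1/3,\,2/(d+1)\}}$, up to logarithms.
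\end{abstract}

\section{Introduction}

Risk scores and eligibility rules usually assign the same action to everyone with the same covariates. Data collected under such a rule never show how those people would fare under another action. A case for changing the rule must therefore combine the data with a structural assumption, such as smoothness or additivity of the outcome model.

\citet{BGIJ} proposed to keep every model that lies inside a uniform confidence band and to choose the policy whose worst-case improvement is largest (Section~\ref{sec:setup}). Their main results bound the loss of this policy relative to the status quo and to an oracle. A band, however, must be valid for the whole model class. It can remain wide even when the true regression function is simple and has been estimated accurately.

We replace the band by a point estimate and a sequence of one-dimensional tests (Section~\ref{sec:method}). The resulting policy is deterministic, belongs to the given policy class, and is safe with no slack term however poor the estimate is. Its optimality gap is governed by the error that the estimate actually makes, although the analyst has no bound on that error. The procedure can be merged with the band-based one, which gives a strengthening of both theorems of \citet{BGIJ} under their own hypotheses. A randomized version competes with all measurable policies and pays no complexity term. Lower bounds show that each main term of our radius is necessary.

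We then apply the results to Lipschitz extrapolation across a threshold (Section~\ref{sec:lip}). There the improvement is polynomial in the sample size, and no choice of band can match it. The method does require an estimate that is independent of the sample, and it does not change the worst-case rate over the entire Lipschitz class. Section~\ref{sec:discussion} takes up these limitations. All proofs are in the Appendix.

\section{Policy Learning from a Deterministic Baseline}
\label{sec:setup}

\subsection{Notation and setup}

We observe i.i.d.\ pairs $(X_i,Y_i)\in\X\times\{0,1\}$, $i=1,\dots,n$. Unit $i$ received the action $A_i=\tpi(X_i)\in\{0,\dots,K-1\}$, where $\tpi$ is a known baseline policy in the policy class $\Pi$. Let $m^*(a,x)=\E[Y(a)\mid X=x]$ be the mean potential outcome. For a model $m$, write $m^\circ(x)=m(\tpi(x),x)$ for its observable part. Only $\mu=(m^*)^\circ=\E[Y\mid X=\cdot\,]$ is identified.

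The utility is $u(y,a)=u(a)y+c(a)$ with $u(a)\ge0$, rescaled to lie in $[0,1]$. Put $U_m(a,x)=u(a)m(a,x)+c(a)$ and $V(\pi)=\E\,U_{m^*}(\pi(X),X)$. The improvement of $\pi$ under $m$ is
\[
\Delta(\pi,m)=\E\big[U_m(\pi(X),X)-U_m(\tpi(X),X)\big],
\]
and $\Delta_n(\pi,m)$ is the corresponding average over $X_1,\dots,X_n$. We identify a function with its vector of sample values and write $\langle f,g\rangle_n=n^{-1}\sum_if_ig_i$, with norm $\|\cdot\|_n$.

We assume that $m^*$ lies in a known class $\F=\F_1\cup\dots\cup\F_J$ of $[0,1]$-valued functions, where each $\F_j$ is convex. The main case is $J=1$. It covers bounded, Lipschitz, linear, additive and monotone classes and their intersections. Any other class can be enlarged to this form. We make no assumption on the entropy of $\F$ or on the law of $X$. Suprema and tie-breaking rules are taken to be measurable, which is automatic if $\X$ is countable.

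\subsection{Guarantees based on confidence sets}

Let $\hat V(\pi,m)$ be the sample mean of $U_m(\pi(X_i),X_i)$, with the realized utility $u(Y_i,A_i)$ substituted when $\pi(X_i)=A_i$. Given a simultaneous confidence band $\widehat C$ for $\mu$, \citet{BGIJ} form $\widehat\M=\{m\in\F:m^\circ(x)\in\widehat C(x)\ \forall x\}$ and solve
\begin{equation}\label{eq:band}
v^{\rm B}=\max_{\pi\in\Pi}\ \inf_{m\in\widehat\M}\ \{\hat V(\pi,m)-\hat V(\tpi,m)\}.
\end{equation}
Call the solution $\pi^{\rm B}$, and let $\pi^*$ maximize $V$ over $\Pi$. For constant $u(a)=u$, their Theorems 1 and 2 state that with high probability
\begin{equation}\label{eq:old}
V(\tpi)-V(\pi^{\rm B})\lesssim\xi_n,\qquad
V(\pi^*)-V(\pi^{\rm B})\lesssim\widehat{\mathcal W}(\pi^*)+\xi_n .
\end{equation}
Here $\widehat{\mathcal W}(\pi)$ is the supremum minus the infimum of $n^{-1}\sum_{i:\pi(X_i)\ne A_i}m(\pi(X_i),X_i)$ over $m\in\widehat\M$. The remainder is $\xi_n=K\{\max_a\mathcal R_n(\Pi_a)+\sqrt{\log(K/\delta)/n}\}$, where $\mathcal R_n(\Pi_a)$ is the Rademacher complexity of the indicators $1\{\pi(\cdot)=a\}$ and $\delta$ is an error probability.

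Later work on improvement without overlap also pays for the size of the model class. \citet{ARMOR} use a likelihood-based confidence set and obtain a rate proportional to $\sqrt{\log(|\F|/\delta)/n}$. \citet{KSU} estimate the sharp Lipschitz bounds for a fixed policy. Their error is controlled by the sup-norm error of a regression estimate, and they leave confidence intervals open. For a single linear functional over a convex class, entropy can be avoided. One then obtains the worst-case modulus of continuity, either over the class or relative to a subclass fixed in advance \citep{Donoho,CaiLow,AK}. We seek a guarantee that is local to the unknown truth and that allows the policy to be chosen from the data.

\section{Safe Policy Learning through Successive Projection}
\label{sec:method}

\subsection{An infeasible benchmark}

Consider the models whose observable part is within $r$ of the truth, $\B_n(r)=\{m\in\F:\|m^\circ-\mu\|_n\le r\}$. Define the maximin value and the one-sided width of this set by
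\[
G_n(r)=\max_{\pi\in\Pi}\inf_{m\in\B_n(r)}\Delta_n(\pi,m),\qquad
W_n(\pi,r)=\Delta_n(\pi,m^*)-\inf_{m\in\B_n(r)}\Delta_n(\pi,m).
\]
Neither can be computed, because $\mu$ is unknown.

Let $\hat\mu:\X\to[0,1]$ be a \emph{pilot} estimate that is independent of the sample. For example, it may be fitted by any method on another half of the data. Probabilities are conditional on $\hat\mu$, and
\[
\eps=\|\hat\mu-\mu\|_n
\]
denotes its error. Honest confidence sets generally cannot shrink at the rate of an adaptive estimator \citep{Li,Low}. Even if $\eps$ were revealed, the ball of radius $\eps$ around $\hat\mu$ would only be known to lie within distance $2\eps$ of $\mu$. We will compete with $G_n(r)$ for $r$ close to $\eps$.

\subsection{The empirical safe policy}

Fix $\alpha,\delta\in(0,1)$ and set
\[
z_k=\sqrt{\frac{\log\{2k(k+1)J^k/\alpha\}}{2n}}.
\]
Start from the center $\nu_1=\hat\mu\in\mathbb R^n$. In round $k=1,2,\dots$, do the following, breaking ties without reference to the outcomes.
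\begin{enumerate}
\item \emph{Propose.} Let $\pi_k$ attain
\[
v_k=\max_{\pi\in\Pi}\ \inf\{\Delta_n(\pi,m):m\in\F,\ \|m^\circ-\nu_k\|_n<3z_k\},\qquad\inf\emptyset=+\infty.
\]
\item \emph{Project.} Let $N_{kj}\subset\mathbb R^n$ be the closure of the convex set $\{m^\circ:m\in\F_j,\ \Delta_n(\pi_k,m)<v_k\}$. For each $j$ with $N_{kj}\neq\emptyset$, let $p_{kj}$ be the projection of $\nu_k$ onto $N_{kj}$. By step 1, $\|\nu_k-p_{kj}\|_n\ge3z_k$. Put $w_{kj}=(\nu_k-p_{kj})/\|\nu_k-p_{kj}\|_n$.
\item \emph{Test.} If $\langle Y-p_{kj},w_{kj}\rangle_n>z_k$ for all such $j$, stop. Otherwise take the first $j$ that fails and set $\nu_{k+1}=p_{kj}+2z_kw_{kj}$.
\end{enumerate}

The ball in step 1 is typically far too small to contain $\mu$. It serves only to generate a claim, namely that $\pi_k$ improves on the baseline by $v_k$. If the tests pass, they rule out every model under which the claim is false. If one fails, it reveals a direction along which the center can be moved closer to $\mu$.

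It remains to pass from the sample to the population. With independent random signs $\sigma_{i,a}$, define the computable quantities
\[
\widehat{\mathcal R}_n=\E_\sigma\sup_{\pi\in\Pi}\frac1n\sum_{i=1}^n\sigma_{i,\pi(X_i)},\qquad
b_n=2\widehat{\mathcal R}_n+\sqrt{\frac{8\log(4/\delta)}{n}}.
\]
On stopping in round $k$, report the \emph{certificate} $\hat g=\max\{v_k-b_n,0\}$. Return $\hat\pi=\pi_k$ if $\hat g>0$ and $\hat\pi=\tpi$ otherwise. If the procedure has not stopped after $2n+1$ rounds, return $\tpi$ and $\hat g=0$.

Several ingredients are known. \citet{JL} and \citet{WRB} test a convex null by projecting a held-out estimate onto it, and \citet{Kania} study optimal tests guided by black-box predictions. \citet{JLS} use duality to turn an arbitrary pilot into valid partial identification bounds in randomized experiments. The update in step 3 is analyzed as in the relaxation method for linear inequalities \citep{MS}. Keeping the baseline unless a lower confidence bound is positive follows \citet{Thomas}. Our contribution is the iteration between proposals and tests, which avoids a union bound over models or policies in the radius, and the sharp guarantee that it yields.

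\subsection{Finite sample statistical properties}

\begin{theorem}[Exact statistical safety]\label{thm:safe}
For any pilot, with probability at least $1-\alpha-\delta$ the procedure stops within $1+2n\eps^2$ rounds and
\[
V(\hat\pi)-V(\tpi)\ \ge\ \hat g\ \ge\ 0.
\]
\end{theorem}

Our main result says how much is gained on the same event.

\begin{theorem}[Optimality gap]\label{thm:gap}
Let
\[
r_n=\eps+3\left[\frac{\log\{8J(1+n\eps^2)^2/\alpha\}}{2n}+\eps\sqrt{\frac{\log J}{n}}\right]^{1/2}.
\]
With probability at least $1-\alpha-\delta$, the conclusion of Theorem~\ref{thm:safe} holds together with
\[
\hat g\ge G_n(r_n)-b_n\qquad\text{and}\qquad V(\pi)-V(\hat\pi)\le W_n(\pi,r_n)+2b_n\quad\text{for all }\pi\in\Pi.
\]
\end{theorem}

For each $\gamma>0$ there is a constant $C_\gamma$, depending only on $\gamma$, such that
\begin{equation}\label{eq:radius}
r_n\le(1+\gamma)\,\eps+C_\gamma\sqrt{\log(eJ/\alpha)/n}.
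\end{equation}
For a convex class, the radius thus involves no feature of $\F$, $\Pi$ or $K$. A pilot with parametric error gives a parametric radius, even if safety is required over a class of infinite entropy. For a finite class we can take $J=|\F|$ and a least squares pilot, which recovers the order $\sqrt{\log|\F|/n}$ of likelihood-based sets. Both theorems also hold, with the same $b_n$, if $\Pi$ is replaced by its mixtures, because $\Delta$ and $\Delta_n$ are linear in the mixing weights.

The remainder $b_n$ is never of larger order than $\xi_n$, since $\widehat{\mathcal R}_n$ concentrates around its mean, which is at most $\sum_a\mathcal R_n(\Pi_a)$. It can be smaller by a factor that grows with $K$. For a finite policy class, $\widehat{\mathcal R}_n\le\sqrt{2\log|\Pi|/n}$.

With a poor pilot, a band may give the smaller width. The analyst does not have to choose between them.

\begin{corollary}[Merging with a confidence set]\label{cor:merge}
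Let $u(a)=u$, and let $\widehat\M$ be any data-dependent class that contains $m^*$ with probability at least $1-\alpha'$. Before forming $\hat g$, replace $(\pi_k,v_k)$ by $(\pi^{\rm B},v^{\rm B})$ if $v^{\rm B}>v_k$. Then, with probability at least $1-\alpha-\alpha'-\delta$,
\[
V(\hat\pi)\ge V(\tpi),\qquad
V(\pi^*)-V(\hat\pi)\le\min\big\{u\widehat{\mathcal W}(\pi^*),\ W_n(\pi^*,r_n)\big\}+2b_n .
\]
\end{corollary}

Up to absolute constants, this strengthens both inequalities in \eqref{eq:old}.

\subsection{Learning without a policy class}

The Rademacher term arises from requiring that $\hat\pi$ belong to $\Pi$. It can be removed if the action may be randomized. To decide on a new unit, we add its covariates to part of the sample, solve a maximin problem over all assignments of the enlarged sample, and give the unit its assigned action. Below, $\|\cdot\|_t$, $\Delta_t$, $\B_t$ and $W_t$ refer to the first $t$ observations.

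\begin{theorem}[Optimality gap against all policies]\label{thm:all}
Let $\F$ be convex, $n\ge2$ and $z=\sqrt{\log(4n^2/\alpha)/n}$. Let $\pi^\dagger$ maximize $V$ over all measurable policies. There is a randomized policy $\hat\pi$, computed from the sample and the pilot, such that with probability at least $1-\alpha$,
\[
V(\hat\pi)\ge V(\tpi),\qquad
V(\pi^\dagger)-V(\hat\pi)\le\max_{n/2<t\le n}W_t\big(\pi^\dagger,\ \|\hat\mu-\mu\|_t+3z\big)+7z .
\]
\end{theorem}

The proof uses the forward and reverse martingale argument of \citet{AdenAli}; see \citet{MQZ} for its use in agnostic classification. Here it turns in-sample certificates into a population certificate. A validation sample could not do this by estimating $V(\hat\pi)$, because that value is not identified.

\subsection{Sharpness of the radius}

Call a procedure \emph{safe} if $P_m\{\Delta(\hat\pi,m)\ge0\}\ge1-\alpha$ for all $m\in\F$. Call its certificate \emph{valid} if $P_m\{\Delta(\hat\pi,m)\ge\hat g\}\ge1-\alpha$ for all $m\in\F$. The following bounds apply even to procedures that know the law of $X$. We write $\|\cdot\|_2$ for the $L_2$ norm under that law.

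\begin{theorem}[Lower bounds]\label{thm:lower}
\emph{(a) The confidence term.} Let $\alpha<1/4$, and let $\F$, $\Pi$ and $m^*\in\F$ be arbitrary with $1/4\le\mu\le3/4$. Under $m^*$, any valid certificate satisfies, with probability greater than $\alpha$,
\[
\hat g\le\inf\Big\{\sup_{\pi\in\Pi}\Delta(\pi,m):\ m\in\F,\ \|m^\circ-\mu\|_2^2\le\frac{\log\{1/(4\alpha)\}}{6n}\Big\}.
\]

\emph{(b) The pilot error.} Fix $\kappa\in(0,1]$ and $\gamma\in(0,1)$. Let $n\eta^2\to\infty$ and $M=2\lceil e^{6n\eta^2}\rceil$. For each $n$, take any covariate law, any $\mu_0:\X\to[1/4,3/4]$, and any functions $f_1,\dots,f_M$ with
\[
\|f_j\|_2=\eta,\qquad\E[f_jf_l]\le(1-\kappa)\eta^2\ \ (j\ne l),\qquad\max_j\|f_j\|_\infty\to0.
\]
For large $n$ there are a convex class $\F$ with observable parts $\mu_0+\operatorname{conv}\{f_j\}$ and a class of two policies with the following property. Every safe procedure with pilot $\mu_0$ returns $\tpi$ with probability at least $1-\alpha-o(1)$ under some $m^*\in\F$ for which
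\[
\eps=(1+o_P(1))\eta\qquad\text{and}\qquad P\big\{G_n((1-\gamma)\kappa\eta)\ge\gamma/20\big\}\to1.
\]

\emph{(c) Nonconvexity.} Let $\eta\to0$, $n\eta^2\to\infty$ and $M$ be as in (b). There are a class of $J=M+1$ models, a class of two policies and a truth with $\eps=0$ and $G_n(\eta/2)=1/8$, under which every safe procedure returns $\tpi$ with probability at least $1-\alpha-o(1)$.
\end{theorem}

The bound in (a) is the population analog of $G_n$ when there are two policies. By the minimax theorem, the same is true when $\F$ is convex, $\X$ is finite and mixtures are allowed.

In (b), take $X$ uniform on $\{-1,1\}^M$ and $f_j(x)=\eta x_j$. Then $\kappa=1$, so the coefficient one on $\eps$ in Theorem~\ref{thm:gap} cannot be lowered at any scale $n^{-1/2}\ll\eps\ll1$. The usual packings for regression lower bounds also satisfy (b). For $\beta$-H\"older functions of $d$ variables, Varshamov--Gilbert sums of signed bumps give $\kappa=1/4$ and $\eta\asymp n^{-\beta/(2\beta+d)}$ \citep[Chapter 2]{Tsybakov}. Finally, (c) shows that the term $\sqrt{\log J/n}$ in \eqref{eq:radius} is needed.

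\section{Application to Lipschitz Extrapolation}
\label{sec:lip}

\paragraph{Choosing the model class.}
Let $X$ be uniform on $[-1,1]^d$ with $d\ge2$, let $K=2$, and let $\tpi(x)=1\{x_1\ge0\}$. Let $\F$ contain all $[0,1]$-valued models that are $\lambda$-Lipschitz in $x$ for the Euclidean norm. The identified set $\M=\{m\in\F:m^\circ=\mu\}$ has the pointwise smallest element
\[
\um(a,x)=\max\Big\{0,\ \sup_{x':\tpi(x')=a}\big[m^*(a,x')-\lambda\|x-x'\|\big]\Big\}.
\]
The population maximin improvement is therefore $G^{\inf}=\sup_{\pi\in\Pi}\Delta(\pi,\um)$.

\paragraph{Learning a maximin policy.}
Our policy is safe over all of $\F$. At a smooth truth it approaches $G^{\inf}$ at the following rate.

\begin{theorem}[Rate at a smooth truth]\label{thm:lip}
Suppose that each $m^*(a,\cdot)$ is twice continuously differentiable, has gradient of norm at most $\lambda/2$, and satisfies $\partial_jm^*(a,x)=0$ whenever $j\ge2$ and $|x_j|=1$. With probability at least $1-\alpha-\delta-C/n$,
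\[
V(\hat\pi)-V(\tpi)\ge\hat g\ge G^{\inf}-C\Big\{r_n^{2/3}+\Big(\frac{\log n}{n}\Big)^{2/(d+1)}\log n\Big\}-b_n,
\]
where $C$ depends only on $d$, $\lambda$ and a bound on the second derivatives.
\end{theorem}

Suppose $\Pi$ has finite VC dimension. If $\eps=\tilde O(n^{-1/2})$, where $\tilde O$ hides logarithms, the loss is $\tilde O(n^{-\min\{1/3,2/(d+1)\}})$. If the pilot has the H\"older rate $n^{-\beta/(2\beta+d)}$, the loss is polynomially smaller than $n^{-1/(d+2)}$ whenever $\beta>3d/(2d-2)$.

\paragraph{Comparing with confidence bands.}
No band attains these rates, even at a constant truth. Write $\mathbf 1$ for the policy that always takes action 1.

\begin{theorem}[Limits of confidence bands]\label{thm:band}
Let $m^*\equiv1/2$, $0<\lambda\le1/4$ and $u(a)=u>0$. Let $\widehat C=[\widehat C_\ell,\widehat C_u]$ be any band with simultaneous coverage at least $1-\alpha$ under every $m\in\F$. There is $c>0$ such that, with probability at least $1-2\alpha-o(1)$,
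\[
\inf_{m\in\widehat\M}\{\hat V(\mathbf 1,m)-\hat V(\tpi,m)\}\le\Delta(\mathbf 1,\um)-c\,(n\log^2n)^{-1/(d+2)} .
\]
\end{theorem}

The difference can decide which policy is adopted. In this setting take $\Pi=\{\tpi,\mathbf 1\}$ and $u(y,a)=y/2+a(\lambda/4+2n^{-\theta})$, where $1/(d+2)<\theta<\min\{1/3,2/(d+1)\}$. Then $G^{\inf}=n^{-\theta}$ and $V(\mathbf 1)-V(\tpi)>\lambda/8$. With probability at least $1-2\alpha-o(1)$, the rule \eqref{eq:band} keeps the baseline and has optimality gap above $\lambda/8$, whichever band it uses. Given a pilot with error $\tilde O(n^{-1/2})$, our policy has gap zero with probability at least $1-\alpha-\delta-o(1)$.

The exponent $1/3$ cannot be improved for valid certificates. At the same truth, fix utilities with $\Delta(\mathbf 1,\um)>0$, and let $m(0,x)=1/2$ and $m(1,x)=1/2-\lambda(h-x_1)_+$. Then $\|m^\circ-\mu\|_2^2=\lambda^2h^3/6$ and $\Delta(\mathbf 1,m)=\Delta(\mathbf 1,\um)-u\lambda h/2$, so Theorem~\ref{thm:lower}(a) applies with $h\asymp n^{-1/3}$. For $d\le5$ and a pilot with error $\tilde O(n^{-1/2})$, Theorem~\ref{thm:lip} is thus sharp up to logarithms.

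\section{Discussion}
\label{sec:discussion}

In a confidence-set approach, the model class determines both how far one can extrapolate and how much sampling uncertainty one must allow for. For convex classes, our results separate these roles. An analyst can state a weak assumption for safety and use a much simpler working model for the pilot. An error in the working model enlarges the radius but does not affect safety.

There are several limitations. Safety still requires $m^*\in\F$, and fitting the pilot uses part of the data. As in \citet{BGIJ}, the general bounds involve an empirical width, which must be evaluated class by class to obtain population rates. Each round solves a maximin problem over $\Pi$, so we claim no computational gain. Finally, the gain in Section~\ref{sec:lip} comes from adapting to the truth. It is compatible with the worst-case lower bound of order $n^{-1/(d+2)}$ that \citet{KSU} prove for estimating Lipschitz bounds.

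\appendix
\section{Proofs}

\begin{lemma}\label{lem:proj}
Let $N$ be a nonempty closed convex subset of a Euclidean space, let $\nu\notin N$ have projection $p$, and put $\ell=\|\nu-p\|$ and $w=(\nu-p)/\ell$. Let $z>0$ and let $\mu$ be any point.
\begin{enumerate}
\item[(i)] If $\langle\mu-p,w\rangle>0$, then $\mu\notin N$.
\item[(ii)] If $\langle\mu-p,w\rangle\le2z$, then $\|\mu-p\|^2\le\|\mu-\nu\|^2+4z^2$.
\item[(iii)] If $\langle\mu-p,w\rangle\le2z$ and $\ell\ge3z$, then $\nu'=p+2zw$ satisfies $\|\mu-\nu'\|^2\le\|\mu-\nu\|^2-z^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Every $y\in N$ has $\langle y-p,w\rangle\le0$, which gives (i). For (ii),
\[
\|\mu-\nu\|^2=\|\mu-p\|^2-2\ell\langle\mu-p,w\rangle+\ell^2\ge\|\mu-p\|^2+(\ell-2z)^2-4z^2.
\]
For (iii), we have $\nu=\nu'+(\ell-2z)w$ and $\langle\mu-\nu',w\rangle\le0$. Hence $\|\mu-\nu\|^2\ge\|\mu-\nu'\|^2+(\ell-2z)^2$.
\end{proof}

\begin{lemma}\label{lem:sampling}
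With probability at least $1-\delta$, for all $\pi\in\Pi$, both $\Delta_n(\pi,m^*)$ and $\hat V(\pi,m^*)-\hat V(\tpi,m^*)$ are within $b_n$ of $\Delta(\pi,m^*)$.
\end{lemma}

\begin{proof}
Both statistics have mean $\Delta(\pi,m^*)$ and the form $n^{-1}\sum_ih_i(\pi(X_i))$. Here $h_i$ depends only on $(X_i,Y_i)$, takes values in $[-1,1]$, and satisfies
\[
|h_i(a)-h_i(a')|\le1\{a\ne a'\}=\E|\sigma_{i,a}-\sigma_{i,a'}|.
\]
We use the contraction argument of \citet{Maurer}. Fix the data and write $\pi_i=\pi(X_i)$. For a random sign $\sigma$ and any bounded function $R$ on $\Pi$,
\begin{align*}
\E\sup_\pi\{\sigma h_i(\pi_i)+R(\pi)\}
&=\tfrac12\sup_{\pi,\pi'}\{h_i(\pi_i)-h_i(\pi_i')+R(\pi)+R(\pi')\}\\
&\le\tfrac12\E\sup_{\pi,\pi'}\{|\sigma_{i,\pi_i}-\sigma_{i,\pi_i'}|+R(\pi)+R(\pi')\}\\
&=\E\sup_\pi\{\sigma_{i,\pi_i}+R(\pi)\}.
\end{align*}
The last step drops the absolute value by symmetry in $\pi$ and $\pi'$. Apply this for $i=1,\dots,n$ after the usual symmetrization. It follows that each of the four one-sided uniform deviations $Z$ has $\E[Z-2\widehat{\mathcal R}_n]\le0$.

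Deleting the $i$th summand from $\widehat{\mathcal R}_n$ lowers it by an amount in $[0,1/n]$. Changing one observation therefore changes $Z-2\widehat{\mathcal R}_n$ by at most $4/n$. McDiarmid's inequality gives $P(Z-2\widehat{\mathcal R}_n>s)\le e^{-ns^2/8}$, and a union bound finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:safe} and \ref{thm:gap}]
Condition on the covariates. The center $\nu_k$ depends on the outcomes only through the indices $j$ selected in the earlier rounds. The directions that can be tested in round $k$ thus belong to a fixed list of at most $J^k$ unit vectors. For a fixed unit vector $w$, Hoeffding's inequality gives
\[
P\{|\langle Y-\mu,w\rangle_n|>z_k\}\le2e^{-2nz_k^2}=\frac{\alpha}{k(k+1)J^k}.
\]
So with probability at least $1-\alpha$, every test performed has $|\langle Y-\mu,w_{kj}\rangle_n|\le z_k$. Work on this event and that of Lemma~\ref{lem:sampling}.

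\emph{Termination.} If test $j$ fails in round $k$, then $\langle\mu-p_{kj},w_{kj}\rangle_n\le2z_k$. Lemma~\ref{lem:proj}(iii) gives $\|\mu-\nu_{k+1}\|_n^2\le\|\mu-\nu_k\|_n^2-z_k^2$. Hence, if rounds $1,\dots,k-1$ all fail,
\begin{equation}\label{eq:budget}
\|\mu-\nu_k\|_n^2+\sum_{l<k}z_l^2\le\eps^2.
\end{equation}
Since $z_l^2\ge1/(2n)$, the procedure stops in some round $k\le1+2n\eps^2\le2n+1$. Fix this $k$.

\emph{Safety.} Let $m^*\in\F_j$. If $\Delta_n(\pi_k,m^*)<v_k$, then $\mu\in N_{kj}$, so test $j$ was performed and passed. This implies $\langle\mu-p_{kj},w_{kj}\rangle_n>0$, contradicting Lemma~\ref{lem:proj}(i). Thus $\Delta_n(\pi_k,m^*)\ge v_k$, and Lemma~\ref{lem:sampling} gives $\Delta(\pi_k,m^*)\ge v_k-b_n$. Whether $\hat\pi$ is $\pi_k$ or $\tpi$, we obtain $\Delta(\hat\pi,m^*)\ge\hat g\ge0$.

\emph{Optimality.} The bound on $k$ gives $2k(k+1)\le8(1+n\eps^2)^2$. Since $z_l^2\ge l\log J/(2n)$, \eqref{eq:budget} also gives $(k-1)^2\log J\le4n\eps^2$, and so $(k-1)\log J\le2\eps\sqrt{n\log J}$. Substituting both bounds into $z_k$ shows that $\eps+3z_k\le r_n$.

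By \eqref{eq:budget}, every model allowed in step 1 of round $k$ then belongs to $\B_n(r_n)$. Therefore $v_k\ge G_n(r_n)$. For any $\pi\in\Pi$,
\[
\hat g\ge G_n(r_n)-b_n\ge\Delta_n(\pi,m^*)-W_n(\pi,r_n)-b_n\ge\Delta(\pi,m^*)-W_n(\pi,r_n)-2b_n.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:merge}]
Add the event $m^*\in\widehat\M$ to those above. By Lemma~\ref{lem:sampling},
\[
v^{\rm B}\le\hat V(\pi^{\rm B},m^*)-\hat V(\tpi,m^*)\le\Delta(\pi^{\rm B},m^*)+b_n.
\]
So the merged policy has $\Delta(\hat\pi,m^*)\ge\max\{0,v_k-b_n,v^{\rm B}-b_n\}$. Evaluating \eqref{eq:band} at $\pi^*$ gives
\[
v^{\rm B}\ge\hat V(\pi^*,m^*)-\hat V(\tpi,m^*)-u\widehat{\mathcal W}(\pi^*)\ge\Delta(\pi^*,m^*)-b_n-u\widehat{\mathcal W}(\pi^*).
\]
Combine this with $v_k\ge G_n(r_n)$ as in the previous proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:all}]
\emph{Construction.} For a finite multiset $S$ of covariate values, let $\langle\cdot,\cdot\rangle_S$ and $\Delta_S$ denote averages over $S$. Let $\Psi_S(m)=\max_q\Delta_S(q,m)$, where $q$ ranges over maps from the distinct points of $S$ to distributions on actions. This function is convex in $m$.

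For $v\in\{1/n,2/n,\dots,1\}$, let $N$ be the closure of $\{m^\circ|_S:m\in\F,\ \Psi_S(m)\le v\}$. Define a convex set $D\subseteq\F$ and a test as follows.
\begin{itemize}
\item If $N=\emptyset$, let $D=\F$. The test passes.
\item If $\hat\mu|_S\in N$, let $D=\emptyset$. The test fails.
\item Otherwise let $p$ and $w$ be as in Lemma~\ref{lem:proj} with $\nu=\hat\mu|_S$, and let $D=\{m\in\F:\langle m^\circ-p,w\rangle_S>0\}$. The test passes if $\langle Y-p,w\rangle_S>z$.
\end{itemize}
In each case $\Psi_S>v$ on $D$. The map $\Delta_S$ is affine in each argument. Apply the minimax theorem to the closure of the restrictions of $D$ to $S$, which is compact and convex. This yields a rule $q_{S,v}$ with $\Delta_S(q_{S,v},m)\ge v$ for all $m\in D$. If $D$ is empty, take $q_{S,v}=\tpi$. We choose $q_{S,v}$ as a function of the multiset $S$ and of $v$. It uses no outcomes.

Let $S_t$ be the multiset of the first $t$ covariates and $T=\{t:n/2<t\le n\}$. Define
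\[
\pi_{v,t}(x)=q_{S_{t-1}+x,\,v}(x),\qquad\pi_v=\frac1{|T|}\sum_{t\in T}\pi_{v,t},
\]
where $S+x$ adds one copy of $x$ to $S$. Let $\hat v$ be the largest level at which the tests for all $S_t$, $t\in T$, pass, or zero if there is none. Return $\pi_{\hat v}$ if $\hat v>4z$, and $\tpi$ otherwise.

\emph{Concentration.} Fix $v$ and put $Z_t=U_{m^*}(q_{S_t,v}(X_t),X_t)-U_{m^*}(A_t,X_t)\in[-1,1]$, where the utility is averaged over the randomized action. By independence and by exchangeability, respectively,
\begin{align*}
\E[Z_t\mid X_1,\dots,X_{t-1}]&=\Delta(\pi_{v,t},m^*),\\
\E[Z_t\mid\mathcal H_t]&=\Delta_t(q_{S_t,v},m^*),\qquad\mathcal H_t=\sigma(S_t,X_{t+1},\dots,X_n).
\end{align*}
The fields $\mathcal H_t$ increase as $t$ decreases, and $Z_t$ is $\mathcal H_{t-1}$-measurable. We may thus apply the Azuma--Hoeffding inequality once forward and once backward. In each application, a one-sided average deviation above $2z$ has probability at most $e^{-2|T|z^2}\le e^{-nz^2}$. Except with probability $2ne^{-nz^2}$, all levels $v$ therefore satisfy
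\begin{equation}\label{eq:loo}
\Delta(\pi_v,m^*)\ge\frac1{|T|}\sum_{t\in T}\Delta_t(q_{S_t,v},m^*)-4z .
\end{equation}
By Hoeffding's inequality, all of the at most $n^2$ test directions satisfy $|\langle Y-\mu,w\rangle_{S_t}|\le z$, except with probability $2n^2e^{-nz^2}$. Also $\Delta_t(\pi^\dagger,m^*)\ge\Delta(\pi^\dagger,m^*)-2z$ for all $t\in T$, except with probability $ne^{-nz^2}$. These probabilities sum to $(2n^2+3n)\alpha/(4n^2)\le\alpha$.

\emph{Conclusion.} On these events, a passed test implies $m^*\in D$, and so $\Delta_t(q_{S_t,v},m^*)\ge v$. By \eqref{eq:loo}, $\Delta(\hat\pi,m^*)\ge\max\{\hat v-4z,0\}$.

Put $\rho_t=\|\hat\mu-\mu\|_t+3z$. If the test for $(S_t,v)$ fails, the distance from $\mu$ to $N$ is less than $\rho_t$. This is immediate when $\hat\mu|_{S_t}\in N$, and otherwise follows from Lemma~\ref{lem:proj}(ii). Some $m\in\B_t(\rho_t)$ then has $\Delta_t(\pi^\dagger,m)\le\Psi_{S_t}(m)\le v$, whence
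\[
v\ge\Delta(\pi^\dagger,m^*)-2z-\max_{t\in T}W_t(\pi^\dagger,\rho_t).
\]
Every level below the right side thus passes all its tests, so $\hat v$ is at least the right side minus $1/n$. Since $1/n\le z$, the result follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
(a) Fix $m$ in the stated set and let $E=\{\hat g>\sup_\pi\Delta(\pi,m)\}$. Validity gives $P_m(E)\le\alpha$. Bounding the Bernoulli divergence by $\chi^2$ gives
\[
\mathrm{KL}(P_m\|P_{m^*})\le\tfrac{16}{3}n\|m^\circ-\mu\|_2^2\le\tfrac89\log\{1/(4\alpha)\}.
\]
The Bretagnolle--Huber inequality states that $P(E)+Q(E^c)\ge\frac12e^{-\mathrm{KL}(P\|Q)}$ \citep[Lemma 2.6]{Tsybakov}. Hence $P_{m^*}(E^c)\ge\frac12(4\alpha)^{8/9}-\alpha>\alpha$. This bound does not depend on $m$, so it passes to the limit along a minimizing sequence.

(b) Let $L_j$ be the likelihood ratio of the sample under the regression $\mu_0+f_j$ relative to $\mu_0$. Then $\E_0L_j^2\le e^{16n\eta^2/3}$. Group the indices into pairs. Independently in each pair, call one index positive and the other negative at random. Let $L_+$ and $L_-$ be the averages of $L_j$ over the two halves. Averaged over this labeling,
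\[
\E_0(L_+-L_-)^2=\frac4{M^2}\sum_{\text{pairs }\{j,l\}}\E_0(L_j-L_l)^2\le\frac4Me^{16n\eta^2/3}\to0,
\]
where we used $L_jL_l\ge0$. Fix a labeling for which the two mixtures have total variation distance $o(1)$.

Set $t_j=1/8$ for positive and $t_j=-\gamma/16$ for negative indices. Take $\tpi\equiv0$, $\Pi=\{\tpi,\mathbf 1\}$ and $u(y,a)=y$. Let $\F$ consist of the models
\[
m_\theta(a,x)=\mu_0(x)+\sum_j\theta_j\{f_j(x)+at_j\},
\]
with $\theta$ in the probability simplex. These take values in $[0,1]$ for large $n$, and $\Delta(\mathbf 1,m_\theta)=\Delta_n(\mathbf 1,m_\theta)=\sum_j\theta_jt_j$. At each negative vertex, a safe procedure leaves the baseline with probability at most $\alpha$. It therefore does so with probability at most $\alpha+o(1)$ at some positive vertex $j$. Let $m^*$ be that vertex.

Put $\tau=\max_l\|f_l\|_\infty$. Each product $f_jf_l$ is bounded by $\tau^2$ and has second moment at most $\tau^2\eta^2$. By Bernstein's inequality,
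\[
P\Big\{\max_l|\langle f_j,f_l\rangle_n-\E[f_jf_l]|>\sqrt\tau\,\eta^2\Big\}\le2Me^{-cn\eta^2/\tau}\to0.
\]
Outside this event, $\eps=\|f_j\|_n=(1+o(1))\eta$ and, uniformly in $\theta$,
\[
\|m_\theta^\circ-\mu\|_n\ge\sum_{l\ne j}\theta_l\frac{\langle f_j-f_l,f_j\rangle_n}{\|f_j\|_n}\ge(1-\theta_j)(\kappa-o(1))\eta .
\]
Every model in $\B_n((1-\gamma)\kappa\eta)$ then has $\theta_j\ge\gamma-o(1)$. Its improvement is at least $\gamma/8-\gamma/16-o(1)\ge\gamma/20$.

(c) Keep the same policies and utility, and let $X$ be uniform on $\{-1,1\}^M$. Let $m_0(a,x)=1/2+a/8$ and $m_j(a,x)=1/2+\eta x_j-a/8$ for $1\le j\le M$. Take $m^*=m_0$ and $\hat\mu\equiv1/2$. Then $\eps=0$ and $\B_n(\eta/2)=\{m_0\}$. The likelihood ratios relative to $m_0$ satisfy $\E_0L_jL_l=1$ for $j\ne l$ and $\E_0L_j^2\le e^{4n\eta^2}$. The uniform mixture of $m_1,\dots,m_M$ thus has $\chi^2$ divergence at most $e^{4n\eta^2}/M\to0$ from $m_0$. Leaving the baseline is harmful under each $m_j$, which proves the claim.
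\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lip}]
We may assume that $n$ is large. Let $\rho=2/\lfloor\{n/(C_0\log n)\}^{1/(d+1)}\rfloor$ for a large constant $C_0$. We claim that with probability at least $1-C/n$, for all $r>0$ and $m\in\B_n(r)$,
\begin{equation}\label{eq:envelope}
\frac1n\sum_i\big\{\um(1-A_i,X_i)-m(1-A_i,X_i)\big\}_+\le C(r^{2/3}+\rho^2\log n).
\end{equation}
It suffices to treat $r\le1$ and, by symmetry, the units with $X_{i1}<0$. Write $f=m^*(1,\cdot)$.

\emph{Geometry.} Let $x=(-s,y_0)$ with $s>0$ and $y_0\in(-1,1)^{d-1}$. A segment from $x$ to a point $x'$ with $x_1'\ge0$ crosses the plane $\{x_1=0\}$. Moving $x'$ to the crossing point does not decrease $f(x')-\lambda\|x-x'\|$. Hence
\[
\um(1,x)=\max\{0,\max_yH_x(y)\},\qquad H_x(y)=f(0,y)-\lambda\sqrt{s^2+\|y-y_0\|^2}.
\]
Let $T(x)$ be a maximizer. By the boundary condition, the outward derivative of $H_x$ is negative on each face of $[-1,1]^{d-1}$. So $T(x)$ is interior and $\nabla H_x(T(x))=0$. Solving this equation gives
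\[
y_0=T(x)-s\,\psi(T(x)),\qquad\psi(y)=\frac{\nabla_yf(0,y)}{\sqrt{\lambda^2-\|\nabla_yf(0,y)\|^2}},
\]
and $\psi$ is Lipschitz.

Partition $[-1,1]^{d-1}$ into cubes $Q$ of side $\rho$. For each $s$, the set of $y_0$ with $T(x)\in Q$ has diameter at most $C\rho$. Thus $P\{X_{i1}<0,\ T(X_i)\in Q\}\le C\rho^{d-1}$. Moreover, $H_x$ is $2\lambda$-Lipschitz and its Hessian has norm at most $C/s$. For $y$ in the same cube as $T(x)$ we get
\begin{equation}\label{eq:taylor}
H_x(y)\ge H_x(T(x))-C\min\{\rho,\rho^2/s\}.
\end{equation}

\emph{Counts.} Since $n\rho^{d+1}\ge C_0\log n$, Chernoff bounds and a union bound give the following with probability at least $1-C/n$.
\begin{itemize}
\item For all $Q$ and all $h\in\{\rho^2,2\rho^2,4\rho^2,\dots\}\cap(0,1]$, the set $I_{Q,h}=\{l:X_l\in[0,h]\times Q\}$ has size within a factor two of $2^{-d}nh\rho^{d-1}$.
\item For all $Q$, at most $Cn\rho^{d-1}$ units have $X_{i1}<0$ and $T(X_i)\in Q$.
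\item The sample mean of $\min\{\rho,\rho^2/|X_{i1}|\}$ is at most twice its expectation $\rho^2\log(e/\rho)$.
\end{itemize}

\emph{Averaging.} Fix $m\in\B_n(r)$ and put $e_l=|m^\circ(X_l)-\mu(X_l)|$. Suppose $T(X_i)\in Q$ and $l\in I_{Q,h}$, and write $X_l=(X_{l1},y)$. The Lipschitz conditions give
\[
m(1,X_i)\ge f(X_l)-e_l-\lambda\|X_i-X_l\|\ge H_{X_i}(y)-2\lambda h-e_l .
\]
Apply \eqref{eq:taylor}, use $m\ge0$, average over $l\in I_{Q,h}$, and sum over $i$. By the counts, the contribution of these units to \eqref{eq:envelope} is at most
\[
Ch+C\rho^2\log n+\frac C{nh}\sum_{l:\,0\le X_{l1}\le h}e_l\le Ch+C\rho^2\log n+\frac{Cr}{\sqrt h},
\]
where the last step is Cauchy--Schwarz. Choosing $h$ within a factor two of $\max\{\rho^2,r^{2/3}\}$ proves \eqref{eq:envelope}.

Since $0\le u(a)\le1$ and $n^{-1}\sum_le_l\le r$, \eqref{eq:envelope} implies $\Delta_n(\pi,m)\ge\Delta_n(\pi,\um)-C(r^{2/3}+\rho^2\log n)$ for all $\pi$ and all $m\in\B_n(r)$. Fix $\pi$ with $\Delta(\pi,\um)\ge G^{\inf}-1/n$. By Hoeffding's inequality, $\Delta_n(\pi,\um)\ge\Delta(\pi,\um)-\sqrt{2\log n/n}$ with probability at least $1-1/n$. These two errors are at most $Cr_n^{2/3}$ because $r_n\ge n^{-1/2}$. Theorem~\ref{thm:gap} completes the proof.
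\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:band}]
Write $P_0$ for the law of the data under $m^*$. Choose $h\asymp(n\log^2n)^{-1/(d+2)}$ with $2/h$ an integer. Partition $[0,h]\times[-1,1]^{d-1}$ into $N=(2/h)^{d-1}$ cubes $Q_j$. Call a cube \emph{marked} if it contains a point $x'$ with $\widehat C_\ell(x')>1/2-\lambda h$, and let $D$ be the number of marked cubes. We first show that for each fixed $c_1>0$,
\begin{equation}\label{eq:marked}
P_0(D>c_1\sqrt N)\le\alpha+o(1).
\end{equation}

\emph{A prior that cannot be detected.} Let $\varphi_j(x)=\lambda\{h-\operatorname{dist}(x,Q_j)\}_+$. Draw $\theta_1,\dots,\theta_N$ independently from the Bernoulli law with mean $p=\sqrt{(\log n)/N}$. Put $\varphi_\theta=\max_j\theta_j\varphi_j$ and $m_\theta(a,x)=1/2-a\varphi_\theta(x)$, so that $m_\theta\in\F$. Let $\bar P$ be the mixture law of the data.

Write $j\sim l$ if the supports of $\varphi_j$ and $\varphi_l$ meet. Each index has at most $L=L(d)$ neighbors, itself included. With $\zeta=Cnh^{d+2}=O(\log^{-2}n)$ and an independent copy $\theta'$,
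\begin{align*}
1+\chi^2(\bar P\|P_0)&\le\E\big(1+4\E_X[\varphi_\theta\varphi_{\theta'}]\big)^n
\le\E\exp\Big(\zeta\sum_{j\sim l}\theta_j\theta_l'\Big)\\
&\le\E\exp\Big(2p\zeta L\sum_l\theta_l'\Big)\le\exp(4Np^2\zeta L)\to1.
\end{align*}
The last two inequalities integrate out $\theta$ and then $\theta'$, using $1+p(e^y-1)\le e^{2py}$ for $0\le y\le1$. So $\bar P$ and $P_0$ have total variation distance $o(1)$.

\emph{The posterior.} Consider the log likelihood ratio for changing $\theta_j$ from 0 to 1 with the other coordinates fixed. It depends only on the neighboring coordinates. Under $P_0$ it is a sum of $n$ independent terms, each of size $O(h)$ and nonzero with probability $O(h^d)$. Given $X_i$, a term has mean $\frac12\log\{(1-4\varphi'^2)/(1-4\varphi^2)\}=O(h^2)$, where $\varphi$ and $\varphi'$ are the two values of $\varphi_\theta(X_i)$. The sum thus has mean and variance $O(\zeta)$.

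By Bernstein's inequality, the sum exceeds $\log2$ in absolute value with probability at most $2e^{-c\log^2n}$. Let $E$ be the event that this happens for none of the at most $N2^L$ ratios. Then $P_0(E)\to1$.

For data in $E$, the posterior probability that $\theta_j=1$, given all other coordinates, is at least $p/2$. The band fails to cover $m_\theta^\circ$ if $\theta_j=1$ for some marked cube. Its posterior coverage is therefore at most $(1-p/2)^D$, and
\[
\alpha\ge\big(1-e^{-c_1\sqrt{\log n}/2}\big)\,\bar P\big(E\cap\{D>c_1\sqrt N\}\big).
\]
This proves \eqref{eq:marked}.

\emph{From marked cubes to the objective.} Suppose the band covers $\mu\equiv1/2$. Define $m'(0,\cdot)=1/2$ and
\[
m'(1,x)=\max\Big\{0,\sup_{x':x_1'\ge0}\big[\widehat C_\ell(x')-\lambda\|x-x'\|\big]\Big\}.
\]
Then $m'\in\widehat\M$, and $m'(1,x)\le\um(1,x)=1/2-\lambda|x_1|$ when $x_1<0$. Call such a point $x$ \emph{tight} if $m'(1,x)>\um(1,x)-\lambda h$.

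For a tight point, there is $x'$ with $x_1'\ge0$ and $\widehat C_\ell(x')-\lambda\|x-x'\|>1/2-\lambda|x_1|-\lambda h$. Since $\widehat C_\ell\le1/2$ and $\|x-x'\|\ge|x_1|+x_1'$, it follows that
\[
\widehat C_\ell(x')>1/2-\lambda h,\qquad x_1'<h,\qquad\|x-x'\|<|x_1|+h.
\]
So $x'$ lies in a marked cube, and the last $d-1$ coordinates of $x$ are within distance $\sqrt{3h}$ of those of $x'$. For a given cube, the set of $x$ that are this close to it has probability at most $C/\sqrt N$. By Chernoff's bound, with probability tending to one, each of these sets contains at most $2Cn/\sqrt N$ sample points, and at least $3n/8$ units have $X_{i1}<0$.

Take $c_1=1/(16C)$. On these events, if $D\le c_1\sqrt N$, then at least $n/4$ units with $X_{i1}<0$ are not tight. Hence, with probability at least $1-2\alpha-o(1)$,
\[
\hat V(\mathbf 1,m')-\hat V(\tpi,m')\le\hat V(\mathbf 1,\um)-\hat V(\tpi,\um)-u\lambda h/4 .
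\]
Finally, $\hat V(\mathbf 1,\um)-\hat V(\tpi,\um)=\Delta(\mathbf 1,\um)+O_P(n^{-1/2})$ and $n^{-1/2}=o(h)$.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem[Aden-Ali et~al.(2023)]{AdenAli}
Aden-Ali, I., Y. Cherapanamjeri, A. Shetty, and N. Zhivotovskiy (2023). Optimal PAC bounds without uniform convergence. arXiv:2304.09167.

\bibitem[Armstrong and Koles\'ar(2018)]{AK}
Armstrong, T. B. and M. Koles\'ar (2018). Optimal inference in a class of regression models. \emph{Econometrica} 86, 655--683.

\bibitem[Ben-Michael et~al.(2021)]{BGIJ}
Ben-Michael, E., D. J. Greiner, K. Imai, and Z. Jiang (2021). Safe policy learning through extrapolation: Application to pre-trial risk assessment. arXiv:2109.11679.

\bibitem[Bhardwaj et~al.(2023)]{ARMOR}
Bhardwaj, M., T. Xie, B. Boots, N. Jiang, and C.-A. Cheng (2023). Adversarial model for offline reinforcement learning. arXiv:2302.11048.

\bibitem[Cai and Low(2004)]{CaiLow}
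Cai, T. T. and M. G. Low (2004). An adaptation theory for nonparametric confidence intervals. \emph{Annals of Statistics} 32, 1805--1840.

\bibitem[Donoho(1994)]{Donoho}
Donoho, D. L. (1994). Statistical estimation and optimal recovery. \emph{Annals of Statistics} 22, 238--270.

\bibitem[Javanmard and Lee(2017)]{JL}
Javanmard, A. and J. D. Lee (2017). A flexible framework for hypothesis testing in high-dimensions. arXiv:1704.07971.

\bibitem[Ji et~al.(2023)]{JLS}
Ji, W., L. Lei, and A. Spector (2023). Model-agnostic covariate-assisted inference on partially identified causal effects. arXiv:2310.08115.

\bibitem[Kania et~al.(2026)]{Kania}
Kania, L., A. Chakraborty, E. Kennedy, L. Wasserman, and S. Balakrishnan (2026). Optimal inference with black-box predictions. arXiv:2608.10155.

\bibitem[Khan et~al.(2023)]{KSU}
Khan, S., M. Saveski, and J. Ugander (2023). Off-policy evaluation beyond overlap: Partial identification through smoothness. arXiv:2305.11812.

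\bibitem[Li(1989)]{Li}
Li, K.-C. (1989). Honest confidence regions for nonparametric regression. \emph{Annals of Statistics} 17, 1001--1008.

\bibitem[Low(1997)]{Low}
Low, M. G. (1997). On nonparametric confidence intervals. \emph{Annals of Statistics} 25, 2547--2554.

\bibitem[Mathiasen et~al.(2026)]{MQZ}
Mathiasen, M. E., J. Qian, and N. Zhivotovskiy (2026). An optimal agnostic PAC algorithm. arXiv:2608.06363.

\bibitem[Maurer(2016)]{Maurer}
Maurer, A. (2016). A vector-contraction inequality for Rademacher complexities. In \emph{Algorithmic Learning Theory}.

\bibitem[Motzkin and Schoenberg(1954)]{MS}
Motzkin, T. S. and I. J. Schoenberg (1954). The relaxation method for linear inequalities. \emph{Canadian Journal of Mathematics} 6, 393--404.

\bibitem[Thomas et~al.(2015)]{Thomas}
Thomas, P., G. Theocharous, and M. Ghavamzadeh (2015). High confidence policy improvement. In \emph{International Conference on Machine Learning}.

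\bibitem[Tsybakov(2009)]{Tsybakov}
Tsybakov, A. B. (2009). \emph{Introduction to Nonparametric Estimation}. Springer.

\bibitem[Wasserman et~al.(2020)]{WRB}
Wasserman, L., A. Ramdas, and S. Balakrishnan (2020). Universal inference. \emph{Proceedings of the National Academy of Sciences} 117, 16880--16890.

\end{thebibliography}

\end{document}
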